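# Soft Margins on Noiseless Data: Exact Rates and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels are noiseless, one expects the best support vector machine (SVM) to be the one with a hard margin. Cui, Loureiro, Krzakala and Zdeborová conjectured this for teachers in the reproducing kernel Hilbert space, in the Gaussian model with capacity $\alpha>1$ and source $r>1/2$. We determine the test error in this model, up to constants, for every regularization parameter $\lambda\in[0,1]$. The conjecture is true for $\alpha\ge2$. For $\alpha<2$ it is false, and a soft margin is better by a power of the sample size $n$. The effect also occurs for a standard kernel. For the Laplace kernel and a spherical decision boundary in any dimension $d\ge3$, a soft margin achieves error $O(n^{-2d/(5d-2)})$, while the hard margin has error $\Omega(n^{-d/(3d-2)})$.

## 1 Introduction

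Suppose we observe $n$ i.i.d. examples $(x_i,y_i)$ in which the label $y_i\in\{-1,1\}$ is a deterministic function of $x_i$. An SVM [1] trained on them has a regularization parameter $\lambda$. At $\lambda=0$ it returns the separator of maximum margin, which is also the limiting direction of gradient descent on the logistic loss [2]. A positive $\lambda$ lets some examples violate the margin. The usual reason for allowing this is label noise. We ask whether it can improve the rate of learning when there is no noise.

Cui et al. [3] studied this question for Gaussian features whose covariance has eigenvalues $k^{-\alpha}$, with a teacher of smoothness $r$. They predicted that the hard margin error decays with exponent $\alpha\min(r,\frac12)/(1+\alpha\min(r,\frac12))$, and argued that $\lambda=0$ is optimal when $r\le1/2$. For $r>1/2$, where the teacher belongs to the kernel's Hilbert space, they stated as a heuristic expectation that margin maximization remains optimal [3, Section III]. If so, no SVM could gain from smoothness beyond $r=1/2$.

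We settle this conjecture. The results are the following.

- Theorem 1 (Section 3) gives matching upper and lower bounds on the test error for all $\alpha>1$, $r>1/2$ and $\lambda\in[0,1]$. At $\lambda=0$ it proves the predicted rate $n^{-\alpha/(\alpha+2)}$.
- It follows that the hard margin has the best rate if and only if $\alpha\ge2$. For $\alpha<2$ we find the best exponent and the $\lambda$ that attains it.
- Theorems 7 and 8 (Section 4) prove a polynomial gap between soft and hard margins for the Laplace kernel in every dimension $d\ge3$, with no Gaussian assumption on the features.

## 2 Formulation

Let $H$ be a separable reproducing kernel Hilbert space with kernel $K$ and norm $\|\cdot\|$, where $\mathbb EK(x,x)<\infty$. Write $P_n$ for the sample average. For $\lambda>0$ the SVM is
$$\hat f_\lambda=\arg\min_{f\in H}J_n(f),\qquad J_n(f)=P_n(1-yf(x))_++\lambda\|f\|^2 .$$
The hard margin SVM $\hat f_0$ minimizes $\|f\|$ subject to $y_if(x_i)\ge1$ for all $i$. The test error is $\operatorname{err}(f)=\mathbb P(yf(x)\le0)$.

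**Related Work.** The predictions of [3] use asymptotic equations outside the regime in which they have been proved. The rigorous comparison given there, derived from [4], is an upper bound with exponent $\min(1/2,\alpha/(\alpha+3))$. Paccolat, Spigler and Wyart [5] used scaling arguments to predict the hard margin exponent $d/(3d-2)$ for the Laplace kernel. Hanneke and Kontorovich [6] prove sharp distribution-free bounds for the hard margin SVM in terms of its margin. Such bounds do not compare different values of $\lambda$ on one distribution. Without label noise, regularization has been found to improve constants for isotropic features [7] and to improve adversarially robust risk [8]. Our gap is in the exponent of the ordinary test error.

Several ideas in the proofs are borrowed. Control of an SVM through the strong convexity of its penalty is classical [9]. We add the curvature that the expected hinge loss has at the margin, which appears in fixed dimension in [10], and combine it with local Rademacher averages [11]. Restriction to a band around the boundary is used in [5, 12]. Bounding an error from below by comparing optimal values is in the spirit of [13]. Lemma 5 is a Gardner capacity estimate, obtained from Gordon's inequality as in [14].

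**Notation.** We write $|v|$ and $v\cdot v'$ for the Euclidean or $\ell^2$ norm and product, and $\langle\cdot,\cdot\rangle$ for the product of $H$. Fix $\delta\in(0,1)$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on $\delta$ and on the model, but not on $n$ or $\lambda$. "W.h.p." means with probability at least $1-\delta$ for all $n\ge n_0$, where $n_0$ is such a constant. Each proof intersects a bounded number of these events, and we absorb this by decreasing $\delta$. In particular, a nonnegative random variable is w.h.p. at most a constant times its mean.

## 3 The Error Along the Regularization Path

We use the model of [3], written in whitened coordinates.

- **A0 (capacity).** The input $x=(x^{(k)})_{k\ge1}$ has independent standard normal coordinates. The space $H$ consists of the functions $x\mapsto v\cdot x$ with $\|v\|^2=\sum_kk^\alpha v_k^2<\infty$, where $\alpha>1$. We identify such a function with $v$.
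- **A1 (source).** The label is $y=\operatorname{sign}(u\cdot x)$, where $|u|=1$ and $u_k$ is proportional to $k^{-1/2-\alpha r}$. We assume $r>1/2$, which is equivalent to $u\in H$.

Put $\bar r=\min(r,1)$ and $A_*=n^{\alpha/(\alpha+2)}$. Let $B(A)=A^{-2\bar r}$ if $r\ne1$, and $B(A)=A^{-2}\sqrt{\log(1+A)}$ if $r=1$. Define
$$\mathcal E(A)=B(A)+\sqrt{A^{2/\alpha-1}/n}.$$

**Theorem 1.** *Assume A0 and A1. For each $\lambda\in[0,1]$, which may depend on $n$, w.h.p.*
$$\operatorname{err}(\hat f_\lambda)\asymp\mathcal E\big(\min\{\lambda^{-1/3},A_*\}\big).$$
*In particular:*

1. *The hard margin error is of order $n^{-\alpha/(\alpha+2)}$.*
2. *If $\alpha\ge2$, no $\lambda\in[0,1]$ gives a smaller order.*
3. *If $\alpha<2$, the smallest order is $n^{-2\bar r\alpha/(4\bar r\alpha+2-\alpha)}$, attained at $\lambda\asymp n^{-3\alpha/(4\bar r\alpha+2-\alpha)}$. When $r=1$ this holds up to logarithmic factors.*

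### 3.1 Discussion of Theorem 1

The exponent in part 3 exceeds $\alpha/(\alpha+2)$ exactly when $(2\bar r-1)(2-\alpha)>0$. The conjecture of [3] therefore fails for every $\alpha<2$ and $r>1/2$. For $r>1$ and $\alpha$ near 1, reaching error $\epsilon$ takes about $\epsilon^{-3}$ examples with a hard margin and about $\epsilon^{-5/2}$ with a soft one.

The parameter $A$ is the slope of the learned function across the boundary. About $n/A$ examples fall inside the margin, and they determine about $A^{2/\alpha}$ coefficients. The learned function thus fluctuates by $(A^{1+2/\alpha}/n)^{1/2}$, and its zero set moves by $1/A$ times this amount. A smaller slope reduces the fluctuation but makes the zero set more sensitive to it. The reduction wins exactly when $\alpha<2$.

One need not know $\alpha$ or $r$. Train on half of the sample, and use the other half to select among the values $\lambda=2^{-j}$, $0\le j\le3\log_2n$. By multiplicative Chernoff bounds this costs a constant factor and an additive $O((\log\log n)/n)$.

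### 3.2 Overview of Proof of Theorem 1

We expand the objective around a fixed reference function. Lemma 2 shows that curvature on a thin band keeps the SVM close to the reference. Lemma 3 applies it to get the upper bound for $\lambda\gg A_*^{-3}$. Lemma 4 gives the lower bound by exhibiting a decrease of the objective that no vector too well aligned with the teacher can match. Lemmas 5 and 6 treat $\lambda\lesssim A_*^{-3}$.

The expansion holds for any kernel. Fix $f^\circ\in H$ and put $e=yf^\circ(x)-1$. Fix a weight $a=a(x)\in[0,1]$ with $a=1$ when $e<0$ and $a=0$ when $e>0$. For $h\in H$ put $z=yh(x)$ and
$$\Delta(h)=(-e-z)_+-(-e)_++az .$$
As a function of $z$, this is nonnegative, 1-Lipschitz and zero at $0$. For $e\ne0$ it equals $|e+z|\,\mathbf 1\{e(e+z)<0\}$. With $\zeta=P_n(ayK(x,\cdot))-2\lambda f^\circ$ we have
$$J_n(f^\circ+h)-J_n(f^\circ)=P_n\Delta(h)+\lambda\|h\|^2-\langle h,\zeta\rangle.\tag{1}$$

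**Lemma 2.** *Let $\lambda,\kappa,\rho>0$, let $S$ be a set of inputs, and define*
$$Q(h)=\mathbb E[\mathbf 1_Sh(x)^2]+\lambda\|h\|^2,\qquad \|\zeta\|_*=\sup_{Q(h)\le1}\langle h,\zeta\rangle,\qquad D_S=\mathbb E\Big[\mathbf 1_S\sup_{Q(h)\le1}h(x)^2\Big].$$
*Suppose that $\mathbb E[\mathbf 1_S\Delta(h)]+\lambda\|h\|^2\ge\kappa\rho^2$ whenever $Q(h)=\rho^2$. Then*
$$\mathbb P\big(Q(\hat f_\lambda-f^\circ)\ge\rho^2\big)\le\frac{4\sqrt{D_S/n}+\mathbb E\|\zeta\|_*}{\kappa\rho}.$$

*Proof.* On this event, convexity gives an $h$ with $Q(h)=\rho^2$ and $J_n(f^\circ+h)\le J_n(f^\circ)$. Since $\Delta\ge0$, equation (1) yields
$$\kappa\rho^2\le\sup_{Q(h)\le\rho^2}\big|(P_n-\mathbb E)\mathbf 1_S\Delta(h)\big|+\rho\|\zeta\|_* .$$
By symmetrization and contraction [15, Theorem 4.12], the supremum has mean at most $4\rho\,\mathbb E\|P_n(\varepsilon\mathbf 1_SK(x,\cdot))\|_*$, where the $\varepsilon_i$ are independent random signs. Since $\|\cdot\|_*$ is a Hilbert norm, this is at most $4\rho\sqrt{D_S/n}$. Apply Markov's inequality. ∎

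Now assume A0 and A1. Write $yx=tu+g$, where $t=|u\cdot x|$ and $g$ is Gaussian with covariance $I-uu^\top$, independent of $t$. Every $v\in H$ has the form $v=mu+p$ with $p\cdot u=0$. Its margin is $mt+p\cdot g$. Because $u\in H$ and $|m|\le|v|\le\|v\|$, we have $\|v\|^2\asymp m^2+\|p\|^2$. The error of $v$ is its angle with $u$ divided by $\pi$, so
$$\operatorname{err}(v)\ge\frac{|p|}{\pi\|v\|},\qquad \operatorname{err}(v)\le\frac{|p|}{m}\quad\text{if }m>0.\tag{2}$$

For $A\gtrsim1$ let $D=\lceil A^{2/\alpha}\rceil+1$. Then $\sum_{k\le D}k^{2\alpha}u_k^2\asymp A^4B(A)^2$. Put $\eta=\frac12\min(1-1/\alpha,\,2r-1)$. For all $L\ge1$,
$$\sum_k\frac1{L+k^\alpha/A^2}\lesssim L^{-\eta}D,\qquad\sum_k\frac{k^{2\alpha}u_k^2}{L+k^\alpha/A^2}\lesssim L^{-\eta}A^4B(A)^2.\tag{3}$$
To see this, use $L+s\ge L^\eta(1+s)^{1-\eta}$ and split each sum at $k=D$. The choice of $\eta$ makes both tails converge, and they are at most of the order of the heads.

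In Lemmas 3 and 4 we take $0<\lambda\le1$ and let $A$ be the positive root of
$$\mathbb E[t\mathbf 1\{t<1/A\}]=2\lambda A\|u\|^2 .$$
The left side decreases in $A$ and has order $\min(1,A^{-2})$, so $A\asymp\lambda^{-1/3}$. We take $f^\circ=Au$, so that $e=At-1$ and $a=\mathbf 1\{t<1/A\}$, and we abbreviate $\mathcal E=\mathcal E(A)$. For $h=\mu u+p$ with $p\cdot u=0$,
$$\langle h,\zeta\rangle=\mu\zeta_0+\sum_{k\ge1}p_k\zeta_k,\qquad \zeta_0=(P_n-\mathbb E)(at),\qquad\zeta_k=P_n(ag^{(k)})-2\lambda Ak^\alpha u_k .$$
For $k\ge1$ we have $\mathbb E\zeta_k^2\lesssim(nA)^{-1}+A^{-4}k^{2\alpha}u_k^2$. Define $Z_L=\sum_{k\ge1}\zeta_k^2/(L+k^\alpha/A^2)$. By a direct computation and (3),
$$\mathbb E[A^3\zeta_0^2]\lesssim1/n,\qquad\mathbb EZ_L\lesssim L^{-\eta}\mathcal E^2.\tag{4}$$

**Lemma 3.** *There is $c_0>0$ such that, if $A\mathcal E\le c_0$, then w.h.p. $\operatorname{err}(\hat f_\lambda)\lesssim\mathcal E$.*

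*Proof.* Take $S=\{t<2/A\}$. Then
$$Q(h)\asymp A^{-3}\mu^2+A^{-1}\sum_k(1+k^\alpha/A^2)p_k^2.\tag{5}$$
By Cauchy–Schwarz, $\|\zeta\|_*^2\lesssim A^3\zeta_0^2+AZ_1$, which has mean $O(A\mathcal E^2)$. In the same way,
$$D_S\lesssim\mathbb E\Big[\mathbf 1_S\Big(A^3t^2+A\sum_k\frac{(g^{(k)})^2}{1+k^\alpha/A^2}\Big)\Big]\lesssim D\lesssim nA\mathcal E^2 .$$

We check the curvature condition when $|p|\le1$. By (5), it suffices to show $\mathbb E[\mathbf 1_S\Delta(h)]+\lambda\|h\|^2\gtrsim|p|^2/A$. If $|\mu|\ge A|p|/2$, the penalty alone gives this. Otherwise $|\mu t|\le|p|$ on $S$. The event $\{0<e<|p|,\ p\cdot g\le-3|p|\}$ lies in $S$ and has probability $\gtrsim|p|/A$. On it $\Delta(h)\ge|p|$, which proves the claim.

Apply Lemma 2 with $\rho=C\sqrt A\,\mathcal E$ and $C$ large. If $c_0$ is then chosen small, $Q(h)\le\rho^2$ implies $|p|\le1$ and $|\mu|\le A/2$. So w.h.p. $\hat f_\lambda=mu+p$ with $m\ge A/2$ and $|p|\lesssim A\mathcal E$. Now use (2). ∎

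**Lemma 4.** *If $A\le C_1A_*$ for a constant $C_1$, then w.h.p. $\operatorname{err}(\hat f_\lambda)\gtrsim\mathcal E$.*

*Proof.* Let $W$ be the space of vectors orthogonal to $u$ and supported on the first $D$ coordinates. Let $\Pi$ be the Euclidean projection onto $W$, and put $\xi=\Pi(\zeta_k)_{k\ge1}$. Let $N=\sum_ia_i$ and $G=\sum_ia_ig_i$. The hypothesis gives $D\lesssim n/A$ and $n/A\to\infty$. Hence w.h.p. $N\asymp n/A$ and $|\Pi G|^2/N\lesssim D$.

*Step 1: w.h.p. $|\xi|\gtrsim\mathcal E$.* Given the $a_i$, we have $\xi=(\sqrt N/n)\gamma-2\lambda Aq$, where $\gamma$ is standard Gaussian in $W$ and $q=\Pi(k^\alpha u_k)_k$. Here
$$\sum_{k\le D}k^{2\alpha}u_k^2-\|u\|^4/u_1^2\le|q|^2\le\sum_{k\le D}k^{2\alpha}u_k^2 .$$
Also $|q|\gtrsim1$, because $(u_1,2^\alpha u_2)$ is not parallel to $(u_1,u_2)$. Thus $|2\lambda Aq|\asymp B(A)$.

A centred Gaussian gives a ball its largest mass when the ball is centred at the origin. Hence w.h.p. $|\xi|\gtrsim\sqrt{D/(nA)}$. If $B(A)$ exceeds a large multiple of this quantity, the triangle inequality gives $|\xi|\gtrsim B(A)$ w.h.p. In either case $|\xi|\gtrsim\mathcal E$.

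*Step 2: the objective can be lowered by $cA\mathcal E^2$.* Let $p_0=\epsilon A\xi$ for a constant $\epsilon>0$, and let $z_i=p_0\cdot g_i$. Given all the $a_i$ and $g_i$, the density of $e_i$ is $O(1)$ if $a_i=1$ and $O(1/A)$ if $a_i=0$. Since $\Delta\le|z|\mathbf 1\{|e|\le|z|\}$, the conditional mean of $nP_n\Delta(p_0)$ is at most a constant times
$$\sum_{a_i=1}z_i^2+A^{-1}\sum_{a_i=0}z_i^2 .$$
Now condition only on the $a_i$ and $G$, which determine $p_0$. The last display has conditional mean
$$(N-1)|p_0|^2+\frac{(p_0\cdot G)^2}{N}+\frac{n-N}{A}|p_0|^2\lesssim\frac nA|p_0|^2 .$$
Moreover $\lambda\|p_0\|^2\le\lambda D^\alpha|p_0|^2\lesssim|p_0|^2/A$. By (1), w.h.p.
$$J_n(Au+p_0)-J_n(Au)\le(C\epsilon^2-\epsilon)A|\xi|^2,$$
with $C$ independent of $\epsilon$. Take $\epsilon=1/(2C)$ and use Step 1.

*Step 3: conclusion.* Write $\hat f_\lambda-Au=h=\mu u+p$. Use Step 2, equation (1) and $\lambda\|h\|^2\gtrsim A^{-3}(\mu^2+\|p\|^2)$. Completing squares gives, for every $L\ge1$,
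$$A\mathcal E^2\lesssim\langle h,\zeta\rangle-\lambda\|h\|^2\lesssim A^3\zeta_0^2+AZ_L+L|p|^2/A .$$
We have $nA\mathcal E^2\ge A^{2/\alpha}+nAB(A)^2\to\infty$, uniformly in $A\gtrsim1$. So by (4), for a large constant $L$ and large $n$, the first two terms on the right can w.h.p. be absorbed on the left. This leaves $|p|\gtrsim A\mathcal E$.

Finally $\lambda\|\hat f_\lambda\|^2\le J_n(Au)$, which has mean $O(1/A)$. Hence w.h.p. $\|\hat f_\lambda\|\lesssim A$, and (2) completes the proof. ∎

In the next two lemmas $A=A_*$, so that $D\asymp n/A$.

**Lemma 5.** *W.h.p. $\|\hat f_0\|\le C_2A$ for a constant $C_2$.*

*Proof.* We use Gordon's comparison inequality [16] in the following form. Let $\Gamma\in\mathbb R^{n\times M}$, $\gamma\in\mathbb R^n$ and $\gamma'\in\mathbb R^M$ have independent standard normal entries. For a compact set $U$ of unit vectors and $b\in\mathbb R^n$,
$$\mathbb P\Big(\min_{s\in U}\big(|\Gamma^\top s|-s\cdot b\big)<0\Big)\le2\,\mathbb P\Big(|\gamma'|<\max_{s\in U}s\cdot(b-\gamma)\Big).$$

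Let the rows of $\Gamma$ be the projections of the $g_i$ onto the $M$-dimensional space of vectors orthogonal to $u$ and supported on the first $M+1$ coordinates. Condition on the $t_i$, put $b_i=1-At_i$, and let $U$ be the set of nonnegative unit vectors. The maximum on the right is at most $|(b-\gamma)_+|$. Averaging over the $t_i$ gives $\mathbb E|(b-\gamma)_+|^2\lesssim n/A$.

So for $M=\lceil Cn/A\rceil$ with $C$ large, w.h.p. $|\Gamma^\top s|\ge s\cdot b$ for all $s\ge0$. By convex separation there is a $p$ in this space with $|p|\le1$ and $\Gamma p\ge b$. The vector $Au+p$ has all margins at least 1, and its norm is $O(A+M^{\alpha/2})=O(A)$. ∎

**Lemma 6.** *(a) If $\lambda\le C_3A^{-3}$ for a constant $C_3$, then w.h.p. $\operatorname{err}(\hat f_\lambda)\lesssim1/A$.*

*(b) There is $c_1>0$ such that, if $\lambda\le c_1A^{-3}$, then w.h.p. $\operatorname{err}(\hat f_\lambda)\gtrsim1/A$.*

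*Proof.* Write $\hat f_\lambda=mu+p$. Comparison with $\hat f_0$ shows that w.h.p. $\|\hat f_\lambda\|\le C_2A$ and that the average hinge loss is at most $\lambda C_2^2A^2$. For a constant $w>0$ let $I_w=\{i:t_i\le w/A\}$. W.h.p. this set has size of order $wn/A$. The average hinge loss $H_w$ over $I_w$ then satisfies $H_w\lesssim\lambda A^3/w$.

Let $\bar g$ be the average of the $g_i$ over $I_w$. The set $I_w$ is independent of the $g_i$. So for each fixed $L\ge1$, Cauchy–Schwarz and (3) give w.h.p., for all $p$ orthogonal to $u$,
$$|p\cdot\bar g|\le Cw^{-1/2}L^{-\eta/2}\big(L|p|^2+\|p\|^2/A^2\big)^{1/2}.\tag{6}$$
Here $C$ does not depend on $w$ or $L$. By symmetrization, contraction and homogeneity, the same bound with $L=1$ holds for the deviation of the average of $(-p\cdot g_i)_+$ over $I_w$ from its mean $|p|/\sqrt{2\pi}$.

(a) On $I_w$ the hinge loss is at least $1-m_+w/A-p\cdot g_i$. It is also at least $(-p\cdot g_i)_+-m_+w/A$. Adding the two averages and using $\|p\|\lesssim A$ gives
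$$2H_w+2m_+w/A\ge1+|p|/\sqrt{2\pi}-Cw^{-1/2}(1+|p|).$$
For a large constant $w$ this yields $m\gtrsim A(1+|p|)$. Apply (2).

(b) Take $w=1/(2C_2)$, so that $mt_i\le1/2$ on $I_w$. Take $c_1$ so small that $H_w\le1/4$. Then $p\cdot\bar g\ge1/4$. Since $\|p\|\lesssim A$, inequality (6) with a large constant $L$ forces $|p|\gtrsim1$. Apply (2). ∎

**Proof of Theorem 1.** We have
$$A\mathcal E(A)=AB(A)+(A/A_*)^{(\alpha+2)/(2\alpha)},$$
and $AB(A)\to0$ as $A\to\infty$. In particular $\mathcal E(A)\asymp1/A_*$ when $A\asymp A_*$.

The lower bound is Lemma 6(b) if $\lambda\le c_1A_*^{-3}$, and Lemma 4 otherwise.

The upper bound for $\lambda\le A_*^{-3}$ is Lemma 6(a). For larger $\lambda$ it is Lemma 3, unless $A\mathcal E(A)>c_0$. In that case there are two possibilities. Either $A\lesssim1$, so that $\mathcal E(A)\gtrsim1$ and the bound is trivial, or $A\gtrsim A_*$ and Lemma 6(a) applies again.

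Part 1 is the case $\lambda=0$. If $\alpha\ge2$, the second term of $\mathcal E$ is nonincreasing in $A$, which gives part 2. If $\alpha<2$ it is increasing, and balancing it against $B(A)$ gives part 3. ∎

## 4 Rates for the Laplace Kernel

We now drop the Gaussian features and consider a spherical boundary, as in [5].

- **A2 (kernel).** The inputs lie in $\mathbb R^d$ with $d\ge3$, and $K(x,x')=e^{-|x-x'|}$. Any fixed bandwidth reduces to this case by rescaling the data.
- **A3 (data).** The law of $x$ is rotation invariant and has bounded support. The label is the sign of $t=|x|-R$, where $R>0$. On some interval $[-t_0,t_0]$ with $0<t_0<R$, the variable $t$ has a positive Lipschitz density $\omega$.

For example, $x$ may be uniform on the unit ball, with any $R\in(0,1)$.

**Theorem 7.** *Assume A2 and A3. There is a constant $C_0$ such that, for $\lambda=C_0n^{-3d/(5d-2)}$, w.h.p.*
$$\operatorname{err}(\hat f_\lambda)\lesssim n^{-2d/(5d-2)}.$$

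**Discussion of Theorem 7.** This is the exponent of Theorem 1 with $\bar r=1$ and $\alpha=d/(d-1)$, the capacity of the kernel restricted to the boundary. The condition $\alpha<2$ becomes $d\ge3$. The exponent exceeds $2/5$ in every dimension.

**Theorem 8.** *Assume A2 and A3. W.h.p. $\operatorname{err}(\hat f_0)\gtrsim n^{-d/(3d-2)}$.*

**Discussion of Theorem 8.** The exponent, and the two length scales used in the proof, were predicted in [5]. We prove the bound so that the comparison with Theorem 7 is unconditional. Since $2d/(5d-2)>d/(3d-2)$ for $d\ge3$, the hard margin loses a power of $n$.

## 5 Proofs of Theorems 7 and 8

Up to equivalence of norms, $H$ is the Sobolev space $H^s(\mathbb R^d)$ with $s=(d+1)/2\ge2$ [17]. Also $\sup|h|\le\|h\|$. By the trace theorem, on each sphere $|x|=R+t$ with $|t|\le t_0$, the $H^{d/2}$ norm of $h$ and the $L^2$ norm of $\nabla h$ are $O(\|h\|)$.

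Fix a smooth, compactly supported $\varphi$ that equals $(|x|^2-R^2)/R$ on the support of the data. There $y\varphi\ge|t|$.

Let $f^\circ$ minimize $\mathbb EJ_n$, and let $A=\lambda^{-1/3}$. By uniqueness $f^\circ$ is radial, say $f^\circ(x)=F(t)$. The optimality condition [4, Theorem 5.8] provides a weight $a$, of the kind used in (1), such that
$$2\lambda f^\circ=\mathbb E[ayK(x,\cdot)].\tag{7}$$

**Lemma 9.** *There is $t_1>0$ such that the following hold for all large $A$, with constants independent of $\delta$.*

1. *$F'\asymp A$ on $[-t_1,t_1]$.*
2. *On $\{|t|<t_1\}$, the weight $a$ is almost surely the indicator of $t\in(t_-,t_+)$, where $t_-<0<t_+$ and $|t_\pm|\lesssim1/A$.*
3. *$\mathbb E[a\mathbf 1\{|t|\ge t_1\}]\lesssim A^{-2}$.*
4. *$|F(0)|\lesssim1/A$.*

*Proof.* *Step 1: the slope.* Comparison with $A\varphi$ shows that $\|f^\circ\|\lesssim A$ and that the hinge risk of $f^\circ$ is $O(1/A)$. Hence $F$ has $H^2(-t_0,t_0)$ norm $O(A)$. It follows that $|F'|\lesssim A$ and $|F'(t)-F'(0)|\lesssim A|t|^{1/2}$.

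For $0<t<w/A$, the hinge losses at $t$ and $-t$ add up to at least $2-2tF'(0)-CAt^{3/2}$. If $F'(0)\le A/(2w)$, this is at least $1/2$ for large $A$, and the risk is at least $cw/A$. That is impossible for a large constant $w$. So $F'(0)\gtrsim A$, and part 1 follows for small $t_1$.

The loss on one of the intervals $(-1/A,0)$ and $(0,1/A)$ is at least $|F(0)|-C$. So the risk bound also gives $|F(0)|\lesssim1$.

*Step 2: the weights.* Define $t_\pm\in(-t_1,t_1)$ by $F(t_\pm)=\pm1$. Then $|t_\pm|\lesssim1/A$ and $t_+-t_-\gtrsim1/A$. On $\{|t|<t_1\}$ the weight is the indicator of $I=(\min(t_-,0),\max(t_+,0))$.

By (7), $\mathbb E[ay\chi]=O(A^{-2})$ for each fixed smooth, compactly supported $\chi$. Take $0\le\chi\le1$, supported in $\{|t|<t_1\}$ and equal to 1 on $\{|t|\le t_1/2\}$. This gives
$$\int_I\operatorname{sign}(t)\,\omega(t)\,dt=O(A^{-2}).\tag{8}$$
Since $\omega$ is positive and Lipschitz, the endpoints of $I$ have sum $O(A^{-2})$. Therefore $t_-<0<t_+$ and $t_++t_-=O(A^{-2})$, which proves part 2. Testing instead with $y(1-\chi)$, cut off outside the support of the data, proves part 3.

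*Step 3: the value on the boundary.* Let $k(t,t')$ be the average of $K(x,x')$ over $|x'|=R+t'$, where $|x|=R+t$. We claim that $\partial_t^2k$ is bounded and Lipschitz in $t'$ on $[-t_0,t_0]^2$.

For $d\ge4$, write $x=(R+t)\nu$ and $x'=(R+t')\nu'$ with unit vectors $\nu,\nu'$. The derivatives of $K$ up to order three are $O(|\nu-\nu'|^{-2})$, which is integrable on the unit sphere. For $d=3$, integration gives
$$k(t,t')=\frac{\psi(t-t')-\psi(2R+t+t')}{2(R+t)(R+t')},\qquad\psi(z)=(1+|z|)e^{-|z|},$$
and $\psi''(z)=(|z|-1)e^{-|z|}$ is Lipschitz. This proves the claim.

Differentiate (7) twice along a ray, at a point with $|t|\le t_1/2$. By the claim and (8), the contribution of $I$ is $O(A^{-2})$. By part 3, so is the contribution of the remaining inputs, which are at distance at least $t_1/2$. Thus $|F''|\lesssim A$ there. Taylor's formula gives
$$0=F(t_+)+F(t_-)=2F(0)+F'(0)(t_++t_-)+O(1/A),$$
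and part 4 follows. ∎

**Proof of Theorem 7.** Let $S=\{|t|\le C/A\}$, with $C$ so large that $S$ contains $\{|t|<t_1,\ |F(t)|\le2\}$. For $h\in H$ and a unit vector $\nu$, put
$$h_0(\nu)=h(R\nu),\qquad o_h(\nu)=\sup_{|t|\le C/A}|h((R+t)\nu)-h_0(\nu)| .$$
Write $\|\cdot\|_2$ for the $L^2$ norm on the unit sphere. Integrating $\nabla h$ along rays and using the trace bound gives $\|o_h\|_2\lesssim\|h\|/A$. Consequently
$$Q(h)\asymp\|h_0\|_2^2/A+\lambda\|h\|^2.\tag{9}$$
We apply Lemma 2 with $\rho^2=\lambda/4$. Note that $Q(h)\le\rho^2$ implies $\sup|h|\le\|h\|\le1/2$.

*Curvature.* Consider a ray with $|h_0|\ge2o_h$. Along its intersection with $S$, the function $h$ has the sign of $h_0$, and $|h|\ge|h_0|/2$. The values of $t$ for which $F(t)-1$ lies between $0$ and $-h_0/4$ are positive and fill an interval of length $\gtrsim|h_0|/A$. On that interval $\Delta(h)\ge|h_0|/4$. Integrating over all rays gives
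$$\mathbb E[\mathbf 1_S\Delta(h)]\ge c\big(\|h_0\|_2^2-4\|o_h\|_2^2\big)/A .$$
With (9), this proves the curvature condition for a constant $\kappa>0$.

*Complexity.* Expand a function $g$ on the unit sphere in spherical harmonics, split at degree $1/\ell$, and apply Cauchy–Schwarz to each part. This gives, for $0<\ell\le1$,
$$\sup g^2\lesssim\ell^{1-d}\|g\|_2^2+\ell\|g\|_{H^{d/2}}^2 .$$
Apply this with $\ell=A^{-2/d}$ to the restriction of $h$ to the sphere through $x\in S$. We get
$$h(x)^2\lesssim\ell^{1-d}\big(\|h_0\|_2^2+\|h\|^2/A^2\big)\lesssim\ell^{1-d}A\,Q(h).$$
Hence $D_S\lesssim A^{2(d-1)/d}$. By (7), $\zeta$ is centred. By parts 2 and 3 of Lemma 9,
$$n\,\mathbb E\|\zeta\|_*^2\le D_S+\lambda^{-1}\mathbb E[a\mathbf 1_{S^c}]\lesssim A^{2(d-1)/d}+A\lesssim A^{2(d-1)/d}.$$
The failure probability in Lemma 2 is therefore $O\big((A^{(5d-2)/d}/n)^{1/2}\big)$, with a constant independent of $C_0$. It is at most $\delta$ when $C_0$ is large.

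*Error.* On the complementary event, $h=\hat f_\lambda-f^\circ$ satisfies $\sup|h|\le1/2$ and $\|h_0\|_2+\|o_h\|_2\lesssim1/A$. A misclassified point has $yf^\circ(x)\le1/2$, and hence $a=1$. By Lemma 9, such points with $|t|\ge t_1$ have probability $O(A^{-2})$. The others lie in $S$ and satisfy
$$cA|t|\le|F(0)|+|h_0(\nu)|+o_h(\nu).$$
Integrating over $\nu$ shows that they too have probability $O(A^{-2})$. Finally $A^{-2}\asymp n^{-2d/(5d-2)}$. ∎

**Proof of Theorem 8.** Now let $A=n^{d/(3d-2)}$, $\ell=A^{-2/d}$ and $N=n/A=\ell^{1-d}$. Since $d\ge3$, we have $A\ell\to\infty$.

*Step 1: w.h.p. $\|\hat f_0\|\lesssim A$.* The function $2A\varphi$ has margin at least 2 outside the band $\{|t|\le1/A\}$, and nonnegative margin inside it. At each sample point $x_i$ in the band, add $y_i$ times a rescaled copy of a fixed smooth bump, with values in $[0,1]$ and value 1 at its centre. Its radius is the largest number $\ell2^{-j}$, $j\ge0$, below half the distance to the nearest other sample point in the band. The supports are disjoint, so the resulting function has all margins at least 1.

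A sum of $M$ disjoint bumps of radius $\varrho\le1$ has squared $H^q$ norm $O(M\varrho^{d-2q})$ for each integer $q\ge0$. By interpolation its squared $H^s$ norm is $O(M/\varrho)$. A ball of radius $\varrho$ meets the band in probability $O(\varrho^{d-1}/A)$. So the expected number of bumps of radius $\ell2^{-j}$ is $O(N2^{-j(d-1)})$. The expected norm of the correction is therefore at most
$$C\sum_{j\ge0}\big(N\ell^{-1}2^{-j(d-2)}\big)^{1/2}\lesssim A .$$

*Step 2: local approximation.* Let $f=\hat f_0$. Near a fixed patch of the boundary use smooth coordinates $(x',t)$ with $x'\in[0,1]^{d-1}$. In these coordinates the density is bounded below and $f$ has $H^s$ norm $O(A)$. Place $\asymp N$ disjoint cubes $T$ of side $\ell$ in the layer $|t|\le\ell/2$.

The Bramble–Hilbert lemma [18] states that on a unit cube, the $H^s$ distance of a function from the polynomials of degree less than $s$ is at most a constant times its $H^s$ seminorm. Combine it with scaling and the embedding $H^s\subset C^{1/2}$. On each $T$ we obtain $f=P+\tilde f$, where $P$ is such a polynomial and
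$$|\tilde f(z)-\tilde f(z')|\le b_T(|z-z'|/\ell)^{1/2},\qquad \ell^{-d}\int_T|\nabla\tilde f|^2\le b_T^2/\ell^2,\qquad b_T=C\ell^{1/2}|f|_{H^s(T)} .$$
We have $\sum_Tb_T^2\lesssim\ell A^2=N$. The trace bound gives $\sum_T\ell^{-d}\int_T|\partial_tf|^2\lesssim NA^2$. Norms on polynomials of bounded degree are equivalent, and $1/\ell\le A$. So for every $L>0$, all but $CN/L^2$ cubes satisfy
$$b_T\le L,\qquad\sup_T|\partial_tP|\le LA.\tag{10}$$

*Step 3: counting errors.* Let $w\in(0,1)$ be a constant and take $L=1/(8w)$. Each cube contains a sample point with $|t|\le w/A$ with probability at least $cw$. These events are pairwise negatively correlated, so w.h.p. at least $c'wN$ of them occur. At most $64Cw^2N$ cubes violate (10). For small $w$, then, $\gtrsim N$ cubes satisfy (10) and contain such a point $x_i$.

In the base of one of these cubes, choose a subcube $U$ of side $\epsilon\ell$ containing $x_i'$. Put $q(x')=P(x',0)+\tilde f(x_i)$. For a small constant $\epsilon$ and large $n$, (10) gives
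$$|f(x',t)-q(x')|\le1/4\qquad(x'\in U,\ |t|\le w/A).$$
Since $|f(x_i)|\ge1$, we have $\max_U|q|\ge3/4$. As $q$ has bounded degree, its gradient on $U$ is at most $C\max_U|q|/(\epsilon\ell)$. Hence $|q|\ge3/8$ on a fixed fraction of $U$.

Above each such $x'$, the function $f$ has one sign for all $|t|\le w/A$, while the label changes sign at $t=0$. Half of this segment is misclassified. Each of the $\gtrsim N$ cubes thus contributes error $\gtrsim\ell^{d-1}/A$, for a total $\gtrsim1/A$. ∎

## 6 Discussion and Open Problems

For noiseless labels and a teacher in the Hilbert space, the capacity decides whether margin maximization has the best rate among SVMs, and the threshold is $\alpha=2$. Theorem 1 does not cover $r\le1/2$, where [3] predict that the hard margin is optimal at every capacity.

For the Laplace kernel we proved a separation, but not that $2d/(5d-2)$ is the best exponent over all $\lambda$. Rotation invariance is essential to our proof of Lemma 9. Extending that lemma to general smooth boundaries would require a regularity theory for the population minimizer. It would also be useful to know whether early stopping of gradient descent on the logistic loss has the same threshold.
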